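\documentclass[11pt, a4paper]{article}
\usepackage{typearea}
\typearea{12}
\usepackage{amsmath, amssymb, amsthm, enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{{\rm E}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A three-quarters law for singular value shrinkage\\ under matrix quadratic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of the benefit of optimal singular value shrinkage can be kept when no linear combination of the columns of a normal mean matrix may be estimated worse than by maximum likelihood.
In high dimensions, the largest fraction that can be guaranteed is exactly three quarters.
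It is attained, uniformly over all mean matrices, by an explicit estimator that dominates the Efron--Morris estimator under the matrix quadratic loss.
We also settle three questions of Matsuda on Stein's modification of the Efron--Morris estimator.
\end{abstract}

\section{Introduction}
Let $X=M+Z \in \mathbb{R}^{n \times p}$ be observed, where $n>p$, the mean $M$ is unknown, and $Z$ has independent standard normal entries.
The matrix quadratic risk \cite{abu,MS22} of an estimator $\hat{M}$ is the $p \times p$ matrix
\begin{align*}
R(M,\hat{M}) = \E [ (\hat{M}-M)^{\top} (\hat{M}-M) ],
\end{align*}
and risks are compared in the L\"owner order $\preceq$.
The trace of $R$ is the Frobenius risk.
Throughout, \emph{minimax} means that $R(M,\hat{M}) \preceq nI_p$ for all $M$.
Equivalently, $\hat{M}c$ is at least as good as $Xc$ for estimating $Mc$, whichever $c \in \mathbb{R}^p$ is of interest.

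Write $X=U \diag(\sigma_k) V^{\top}=\sum_{k=1}^p \sigma_k u_k v_k^{\top}$ with $\sigma_1>\dots>\sigma_p>0$, and put $\lambda_k=\sigma_k^2$ and $d=n-p-1$.
For $f=(f_1,\dots,f_p)$ depending on $\sigma$, consider the orthogonally invariant estimator
\begin{align*}
\hat{M}_f = U \diag \left( \sigma_k-\frac{d}{\sigma_k}-f_k \right) V^{\top}.
\end{align*}
The choice $f=0$ is the Efron--Morris estimator \cite{EM72}.
Matsuda and Strawderman \cite{MS22} showed that it is minimax, with
\begin{align}
R(M,\hat{M}_0) = nI_p - \E[d^2 (X^{\top}X)^{-1}]. \label{EM}
\end{align}
Matsuda \cite{M23} computed the matrix quadratic risk of orthogonally invariant pseudo-Bayes estimators, and asked whether a proposal of Stein \cite{Stein74} improves on $\hat{M}_0$ in the L\"owner order.
See \cite{MKS} for asymptotic improvements on the Bayesian counterpart of $\hat{M}_0$.

Under the Frobenius loss, the benchmark for singular value shrinkage is the oracle $\hat{M}^* = U \diag(u_k^{\top} M v_k) V^{\top}$, the closest matrix to $M$ with the singular vectors of $X$ \cite{SN}.
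We measure risk reduction by
\begin{align*}
\Gamma(M,\hat{M}) = \tr R(M,\hat{M}_0) - \tr R(M,\hat{M}), \qquad \Gamma^*(M) = \Gamma(M,\hat{M}^*).
\end{align*}
The largest value of $\Gamma^*$ is $p(p+1)$, which is a constant fraction of the minimax risk when $n$ and $p$ are comparable.
In this regime, the oracle is described asymptotically by taking for $f$ the Hilbert transform of the distribution of the points $\pm\sigma_k$ \cite{Bun,Troiani,PM}.
A discrete form of this correction goes back to Stein \cite{Stein74,KT}, and smoothing it with the Cauchy kernel is a known device \cite{LW,PM,CX}.
These works concern total risk.
However, shrinkage that is good in total can be bad for individual targets \cite{EM72b}.
How much of $\Gamma^*$ remains available if no column combination may be harmed?

In this study, we show that the answer is three quarters.
We construct an explicit estimator that satisfies, for all $n>p$ and all $M$,
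\begin{align}
R(M,\hat{M}) \preceq R(M,\hat{M}_0), \qquad \Gamma(M,\hat{M}) \geq \frac34 \Gamma^*(M) - Cp^{5/3}, \label{main}
\end{align}
with an absolute constant $C$.
Nothing is assumed on the rank, norm or spectrum of $M$.
Conversely, no minimax estimator, invariant or not, achieves a larger fraction with a remainder $o(p^2)$.
In fact, a larger fraction forces the risk of some unit combination of the columns to exceed $n$ by an amount of order $p$.

The estimator applies one half of the Hilbert transform correction.
That half of an optimal step yields three quarters of its gain is natural for a quadratic loss.
The new points are that this half step is safe in every direction, because of a Schur complement identity, and that no other safe rule has a better guarantee.

Section~\ref{sec:formula} derives the identity.
Sections~\ref{sec:dom} and \ref{sec:gain} prove the two inequalities in \eqref{main}, and Section~\ref{sec:sharp} proves the converse.
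In Section~\ref{sec:example}, we answer the questions on Stein's estimator left open in \cite{M23}.

\section{Risk formulas}\label{sec:formula}
Let $N=2p+1$ and
\begin{align*}
(x_1,\dots,x_N)=(\sigma_1,\dots,\sigma_p,0,-\sigma_p,\dots,-\sigma_1).
\end{align*}
We write $x_{kl}=x_k-x_l$, $k'=N+1-k$ and $\partial_k=\partial/\partial\sigma_k$.
A vector $f \in \mathbb{R}^p$ is extended to $N$ coordinates by $f_{k'}=-f_k$.
Sums run over $1,\dots,N$ unless indicated otherwise, whereas $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for such vectors refer to the first $p$ coordinates.

For gradient fields, the following formula is a rewriting of Theorem~3.1 of \cite{M23}.
One of our estimators is not of this type, so we include a proof.
The treatment of repeated singular values follows \cite{Candes}.

\begin{lemma}\label{lem:sure}
Let $f$ be bounded and locally Lipschitz on $\{\sigma_1>\dots>\sigma_p>0\}$ with bounded derivatives, and put $\psi_k=\sigma_kf_k$.
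Then $R(M,\hat{M}_f)-R(M,\hat{M}_0)=\E[VDV^{\top}]$, where $D$ is diagonal with $D_{kk}=f_k^2-2\mathcal{D}_kf$ and
\begin{align}
\mathcal{D}_kf = \partial_kf_k+\frac12\sum_{l\neq k}\frac{f_k-f_l}{x_{kl}}
= 2\frac{\partial\psi_k}{\partial\lambda_k}+\sum_{l\leq p,\, l\neq k}\frac{\psi_k-\psi_l}{\lambda_k-\lambda_l}. \label{Dk}
\end{align}
\end{lemma}
\begin{proof}
The two expressions agree by pairing $l$ with $l'$.
Let $g(X)=XV\diag(f_k/\sigma_k)V^{\top}$.
At a diagonal $X$, the perturbation formulas in Section~2 of \cite{M23} read ${\rm d}\sigma_k={\rm d}X_{kk}$ and ${\rm d}V_{lk}=(\sigma_l{\rm d}X_{lk}+\sigma_k{\rm d}X_{kl})/(\lambda_k-\lambda_l)$ for $l\neq k$.
Hence ${\rm d}g_{kk}=\sum_{j\leq p}\partial_jf_k\,{\rm d}X_{jj}$, ${\rm d}g_{ak}=(f_k/\sigma_k){\rm d}X_{ak}$ for $a>p$, and
\begin{align*}
{\rm d}g_{lk}=\frac{\psi_k-\psi_l}{\lambda_k-\lambda_l}{\rm d}X_{lk}+\frac{\sigma_lf_k-\sigma_kf_l}{\lambda_k-\lambda_l}{\rm d}X_{kl} \qquad (l\leq p,\ l\neq k).
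\end{align*}
By invariance, the matrix divergence $(\sum_{a\leq n}\partial g_{ak}/\partial X_{aj})_{jk}$ equals $V\diag(\mathcal{D}_kf+d f_k/\sigma_k)V^{\top}$ almost everywhere.
The Jacobian of the singular value decomposition is proportional to
\begin{align}
J(\sigma)=\prod_{k\leq p}\sigma_k^{n-p}\prod_{k<l\leq p}(\lambda_k-\lambda_l), \label{jac}
\end{align}
so all derivatives of $g$ have finite expectation.
The matrices with a zero or repeated singular value form a closed set of codimension at least two, which almost every coordinate line avoids.
Thus Stein's lemma applies, and $\E[Z^{\top}g]$ is the expected matrix divergence.
It remains to expand the loss, using $\hat{M}_f-M=Z-U\diag(d/\sigma_k)V^{\top}-g$.
\end{proof}

Put $z_k=u_k^{\top}Zv_k$ and $\zeta_k=z_k-d/\sigma_k$.
The oracle corresponds to $f=\zeta$.
By orthogonality and the trace of Lemma~\ref{lem:sure},
\begin{align}
\Gamma^*=\E\|\zeta\|^2, \qquad \Gamma(M,\hat{M}_f)=\Gamma^*-\E\|\zeta-f\|^2, \qquad \E\langle\zeta,f\rangle=\E\sum_{k\leq p}\mathcal{D}_kf. \label{gain}
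\end{align}

We call $y=(y_1,\dots,y_N)$ a \emph{contraction} if it is a locally Lipschitz function of $\sigma$ with bounded derivatives such that $y_{k'}=-y_k$ and $s_{kl}:=y_{kl}/x_{kl}\in[0,1]$ for $k\neq l$, where $y_{kl}=y_k-y_l$.
Given a contraction, define
\begin{align}
\kappa(t)=\frac{1}{1+t^2}, \qquad \theta_{kl}=\kappa(y_{kl}), \qquad \phi_k=\sum_{l\neq k}\frac{1-\theta_{kl}}{x_{kl}}. \label{phi}
\end{align}
Then $\phi_{k'}=-\phi_k$, each summand is at most $1/2$ in absolute value, and
\begin{align}
\partial_j\phi_k=\sum_{l\neq k}\left(2s_{kl}\theta_{kl}^2\,\partial_jy_{kl}-s_{kl}^2\theta_{kl}\,\partial_jx_{kl}\right). \label{dphi}
\end{align}
Therefore Lemma~\ref{lem:sure} applies to multiples of $\phi$.
For $k\leq p$ and $l\neq k$, note that $\partial_kx_{kl}$ is $2$ if $l=k'$ and $1$ otherwise.
Let
\begin{align*}
\beta_k=\sum_{l\neq k}s_{kl}\theta_{kl}, \qquad
q_k=\sum_{l\neq k}s_{kl}^2\theta_{kl}=\sum_{l\neq k}\frac{1-\theta_{kl}}{x_{kl}^2}, \qquad
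\Xi_k=\sum_{l,m\neq k}\frac{\theta_{lm}-\theta_{kl}\theta_{km}}{x_{kl}x_{km}}.
\end{align*}

\begin{lemma}\label{lem:id}
For every $k\leq N$,
\begin{align}
2\sum_{l\neq k}\frac{\phi_k-\phi_l}{x_{kl}}=\phi_k^2+\Xi_k+2q_k. \label{id}
\end{align}
Consequently, the matrix $D$ for the estimator $\hat{M}_{\phi/2}$ is given by
\begin{align}
4D_{kk}=-\Xi_k-2q_k-4\partial_k\phi_k. \label{half}
\end{align}
\end{lemma}
\begin{proof}
Let $e_{kl}=(1-\theta_{kl})/x_{kl}=-e_{lk}$ and $e_{kk}=0$.
Then $\phi_k-\phi_l=e_{kl}+\sum_{m\neq k}(e_{km}-e_{lm})$.
The first term contributes $2q_k$ to the left side of \eqref{id}.
We symmetrize the rest in $l$ and $m$ and use $1/x_{kl}-1/x_{km}=x_{lm}/(x_{kl}x_{km})$.
This gives
\begin{align*}
\sum_{l,m\neq k}\frac{(1-\theta_{kl})+(1-\theta_{km})-(1-\theta_{lm})}{x_{kl}x_{km}}.
\end{align*}
The numerator equals $(1-\theta_{kl})(1-\theta_{km})+\theta_{lm}-\theta_{kl}\theta_{km}$, which proves \eqref{id}.
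Substituting into $4D_{kk}=\phi_k^2-4\mathcal{D}_k\phi$ yields \eqref{half}.
\end{proof}

The factor $1/2$ is the one that cancels $\phi_k^2$.
What is left, $\Xi_k$, is a quadratic form in a Schur complement of the correlation matrix $(\theta_{lm})$, and hence nonnegative.
We need a quantitative version of this fact.

\begin{lemma}\label{lem:kernel}
Let $\mathcal{K}(t,u)=(2+tu)\kappa(t)\kappa(u)\kappa(t-u)$.
For all real $c_l$ and $t_l$,
\begin{align}
\sum_{l,m}c_lc_m\mathcal{K}(t_l,t_m)=\Big(\sum_lc_l\kappa(t_l)\Big)^2+\int_0^{\infty}e^{-\tau}\Big|\sum_l\frac{c_le^{\ii\tau t_l}}{1-\ii t_l}\Big|^2{\rm d}\tau. \label{kernel}
\end{align}
Moreover, $\Xi_k=\sum_{l,m\neq k}s_{kl}s_{km}\mathcal{K}(y_{kl},y_{km})\geq\beta_k^2$.
\end{lemma}
\begin{proof}
Direct calculation gives $\kappa(t-u)-\kappa(t)\kappa(u)=tu\,\mathcal{K}(t,u)$ and
\begin{align*}
\mathcal{K}(t,u)-\kappa(t)\kappa(u)=\re\frac{1}{(1-\ii t)(1+\ii u)(1-\ii(t-u))}.
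\end{align*}
Now insert $(1-\ii(t-u))^{-1}=\int_0^{\infty}e^{-\tau+\ii\tau(t-u)}{\rm d}\tau$.
\end{proof}

\section{Dominance}\label{sec:dom}
The simplest contraction is $y=x$, for which \eqref{phi} becomes the smoothed Hilbert transform
\begin{align*}
h_k=\sum_l\frac{x_{kl}}{1+x_{kl}^2}.
\end{align*}
The estimator $\hat{M}_{h/2}$ belongs to the pseudo-Bayes class of \cite{M23}, with pseudo-marginal density $\det(X^{\top}X)^{-d/2}\prod_{k<l}(1+x_{kl}^2)^{-1/8}$.
It misses dominance by at most a small constant.

\begin{proposition}\label{prop:plain}
For all $n>p$ and $M$, we have $R(M,\hat{M}_{h/2})\preceq R(M,\hat{M}_0)+\frac38I_p$.
\end{proposition}
\begin{proof}
Here $q_k=\beta_k$.
Since $2\theta^2-\theta\geq\max(-\theta,-1/8)$, \eqref{dphi} gives $\partial_kh_k\geq-\beta_k-1/8$.
By \eqref{half} and Lemma~\ref{lem:kernel}, $4D_{kk}\leq-\beta_k^2+2\beta_k+1/2\leq3/2$.
\end{proof}

The bound on $D_{kk}$ is positive only when $x_k$ has few neighbors.
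To obtain exact dominance, we contract the sparse parts of the spectrum.
Fix $r=5000$.
Set $x_j=\infty$ for $j\leq0$ and $x_j=-\infty$ for $j>N$, and call the intervals $[x_{j+r},x_j]\cap\mathbb{R}$ with $1-r\leq j\leq N$ \emph{windows}.
Almost every real number lies in exactly $r$ windows.
Denoting length by $|I|$, define
\begin{align}
\omega_I=\frac1r\min\left(1,\frac{1}{2|I|}\right), \qquad F(x)=\int_0^x\sum_I\omega_I1_I(t)\,{\rm d}t, \qquad y_k=F(x_k). \label{F}
\end{align}
Unbounded windows have weight zero.
The function $F$ is odd and $0\leq F'\leq1$.
By this and the derivative bound in the next proof, $y$ is a contraction.
Let $\tilde{h}$ be the corresponding vector \eqref{phi}.

\begin{theorem}\label{th:dom}
For all $n>p$ and $M$,
\begin{align*}
R(M,\hat{M}_{\tilde{h}/2})\preceq R(M,\hat{M}_0)-\frac{1}{16}\E[V\diag(\Xi_k)V^{\top}]\preceq R(M,\hat{M}_0).
\end{align*}
In particular, $\hat{M}_{\tilde{h}/2}$ is minimax.
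\end{theorem}
\begin{proof}
Fix $k\leq p$.
We drop $k$ from $s_{kl}$, $\theta_{kl}$, $\beta_k$, $q_k$ and $\Xi_k$, and write $t_l=y_{kl}$ and $\Omega=\sum_{I\ni x_k}\omega_I$.
Each window adds at most $1/(2r)$ to an increment of $F$, so
\begin{align}
|y_{lm}|\leq1 \quad\text{if } |l-m|\leq r. \label{near}
\end{align}
A bounded window $I\ni x_k$ contains $r$ other points $x_m$.
It contributes $\omega_I$ to each of their slopes $s_m$, and $\theta_m\geq1/2$ by \eqref{near}.
Thus $\beta\geq r\Omega/2$, and Lemma~\ref{lem:kernel} gives $\Omega\beta\leq2\Xi/r$.

First, we bound the derivative term.
For $l>k$, we have $y_{kl}=\sum_I\omega_I|I\cap[x_l,x_k]|$, and similarly for $l<k$.
The derivative of the summand with respect to $x_j$ vanishes unless $x_j\in I$, and its absolute value is at most $2\omega_I$.
A change of $\sigma_k$ moves only $x_k$ and $x_{k'}$, so $|\partial_ky_{kl}|\leq4\Omega$ by symmetry.
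Hence $\partial_k\phi_k\geq-2q-8\Omega\beta$ by \eqref{dphi}, and
\begin{align}
4D_{kk}\leq-\Xi+6q+32\Omega\beta. \label{step1}
\end{align}

Next, we bound $\Xi$ from below.
For $l\neq k$, let $T_l$ be the sum of $s_m$ over the indices $m\neq k$ that lie on the same side of $k$ as $l$ and satisfy $|m-l|\leq r$.
If $tu\leq0$, then $\mathcal{K}(t,u)\geq-\kappa(t)\kappa(u)/4$.
Splitting $\beta=\beta_++\beta_-$ according to the side, the pairs on opposite sides contribute at least $-\beta_+\beta_-/2\geq-\beta^2/8\geq-\Xi/8$ to $\Xi$.
So the pairs on the same side, whose terms are nonnegative, contribute at most $9\Xi/8$.
For such a pair with $|l-m|\leq r$, \eqref{near} gives
\begin{align*}
\mathcal{K}(t_l,t_m)\geq\frac{\theta_l}{2}\cdot\frac{2+t_m^2-|t_m|}{1+t_m^2}\geq\frac38\theta_l.
\end{align*}
Therefore,
\begin{align}
\sum_{l\neq k}s_l\theta_lT_l\leq3\Xi. \label{step2}
\end{align}

Then, we show that no single slope is large:
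\begin{align}
s_l\leq\Omega+T_l/25. \label{step3}
\end{align}
We take $l>k$, the other side being identical.
For $m>k$, write $s_m=\sum_I\omega_Is_m^I$ with $s_m^I=|I\cap[x_m,x_k]|/x_{km}\leq1$.
The windows containing $x_k$ contribute at most $\Omega$ to $s_l$.
Every other contributing window is $I=[x_j,x_{j-r}]$ with $k+r<j\leq N$.
For such a window, $s_m^I$ is nondecreasing in $m\leq j$ and nonincreasing in $m\geq j$.
If $|j-l|\geq50$, then $s_m^I\geq s_l^I$ for the first $50$ indices from $l$ towards $j$.
Hence these windows together contribute at most $T_l/50$.

At most $99$ windows remain.
If there is one, then $l^*=\max(l,k+r)\leq N$.
Put $\omega_*=r^{-1}\min(1,1/(2x_{kl^*}))$.
Each remaining window satisfies
\begin{align*}
\omega_Is_l^I\leq\frac{\omega_I|I|}{x_k-x_{\max(l,j)}}\leq\omega_*.
\end{align*}
On the other hand, $[x_{l^*},x_k]$ is covered by the windows that it contains, and each has weight at least $\omega_*$.
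So $s_m\geq\omega_*$ for the $r$ indices $l^*-r<m\leq l^*$, all of which occur in $T_l$.
Thus $\omega_*\leq T_l/r$, and \eqref{step3} follows from $1/50+99/r<1/25$.

Finally, \eqref{step2} and \eqref{step3} give $q\leq\Omega\beta+3\Xi/25$.
Substituting this into \eqref{step1},
\begin{align*}
4D_{kk}\leq-\left(1-\frac{18}{25}-\frac{76}{r}\right)\Xi\leq-\frac{\Xi}{4}.
\end{align*}
The theorem follows from Lemma~\ref{lem:sure}.
\end{proof}

If $2p\geq r$, every $x_k$ lies in a bounded window, so $\Xi_k>0$ and the risk is strictly reduced for every $M$ and every $c\neq0$.
If $2p<r$, then $\tilde{h}=0$.
We have not optimized $r$: the contraction serves to make dominance exact, and $\hat{M}_{h/2}$ is the natural version for moderate $p$.

\section{Risk reduction}\label{sec:gain}
Here, we show that both estimators attain three quarters of $\Gamma^*$.
In this section, $C$ and the constants in $O(\cdot)$ are absolute.
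With $y$ from \eqref{F}, let $b_k=\sum_l\kappa(x_{kl})$ and $\tilde{b}_k=\sum_l\kappa(y_{kl})$, so that $1\leq b_k\leq\tilde{b}_k$.
All errors will be bounded by
\begin{align*}
\Lambda=\sqrt{p\Gamma^*}+\E\sum_k\tilde{b}_k+d\,\E\sum_{k\leq p}\tilde{b}_k\kappa(\sigma_k).
\end{align*}

\begin{lemma}\label{lem:oracle}
We have $\Gamma^*\leq p(p+1)$.
For $\phi=h$ and $\phi=\tilde{h}$, we have $\Gamma^*\leq\E\langle\zeta,\phi\rangle+3\Lambda$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $Z$.
For $\sigma\in\mathbb{R}^p$, let $\bar{\varphi}(\sigma)$ be the average of $\varphi(U\diag(\sigma_k)V^{\top}-M)$ over uniformly distributed $U$ and $V$.
The singular values of $X$ have density proportional to $\bar{\varphi}J$, with $J$ from \eqref{jac}.
Differentiating under the average gives
\begin{align*}
\bar{z}_k:=\E[z_k\mid\sigma]=-\partial_k\bar{\varphi}/\bar{\varphi}, \qquad \E[z_k^2-1\mid\sigma]=\partial_k^2\bar{\varphi}/\bar{\varphi}.
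\end{align*}
The function $\log\bar{\varphi}+\|\sigma\|^2/2$ is the logarithm of a Laplace transform.
It is therefore convex, and it is invariant under signed permutations.
Its gradient is $\sigma-\bar{z}$.
Comparing the gradients at $\sigma$ and at its reflections, we obtain the familiar order-preserving property of a posterior mean:
\begin{align}
\frac{\bar{z}_k}{\sigma_k}\leq1, \qquad \frac{\bar{z}_k-\bar{z}_l}{\sigma_k-\sigma_l}\leq1, \qquad \frac{\bar{z}_k+\bar{z}_l}{\sigma_k+\sigma_l}\leq1. \label{mono}
\end{align}
Since $J$ vanishes on the boundary of $\{\sigma_1>\dots>\sigma_p>0\}$, integration by parts gives
\begin{align*}
\E[z_k^2-1]=\E[\bar{z}_k\partial_k\log J], \qquad \partial_k\log J=\frac{d}{\sigma_k}+\sum_{l\neq k,k'}\frac{1}{x_{kl}}.
\end{align*}
The trace of \eqref{EM} says that $\E\sum_{k\leq p}d z_k/\sigma_k=\E\sum_{k\leq p}d^2/\lambda_k$.
Hence,
\begin{align}
\Gamma^*=\E\sum_{k\leq p}\left(z_k^2-\frac{d z_k}{\sigma_k}\right)=p+\E\sum_{k\leq p}\bar{z}_k\sum_{l\neq k,k'}\frac{1}{x_{kl}}. \label{gstar}
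\end{align}
After pairing $k$ and $l$, the double sum is the sum of the $p^2$ ratios in \eqref{mono}.
This proves the first claim.

Now split $1/x_{kl}$ into $\theta_{kl}/x_{kl}$ and $(1-\theta_{kl})/x_{kl}$.
By the same pairing, the first part contributes at most $\E\sum_{k\leq p}(\tilde{b}_k-1)$ to \eqref{gstar}.
The second contributes $\E\langle z,\phi-e\rangle$, where $e_k=(1-\theta_{kk'})/(2\sigma_k)\in[0,1/2]$.
This is at most $\E\langle\zeta,\phi\rangle+\sqrt{p\Gamma^*}+d\,\E\sum_{k\leq p}\phi_k/\sigma_k$.
Symmetrizing the last sum, we find
\begin{align*}
\sum_{k\leq p}\frac{\phi_k}{\sigma_k}=\sum_{k\leq p}\frac{y_k^2\kappa(y_k)}{\sigma_k^2}+2\sum_{k,l\leq p}\theta_{kl}\frac{y_ky_l\kappa(y_k+y_l)}{\sigma_k\sigma_l},
\end{align*}
where $y$ is the contraction defining $\phi$.
Since $\kappa(y_k+y_l)^2\leq\kappa(y_k)\kappa(y_l)$ and $y_k^2\kappa(y_k)\leq\sigma_k^2\kappa(\sigma_k)$,
\begin{align}
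0\leq\sum_{k\leq p}\frac{\phi_k}{\sigma_k}\leq3\sum_{k\leq p}\tilde{b}_k\kappa(\sigma_k), \label{origin}
\end{align}
and the second claim follows.
\end{proof}

Let $G(w)=\sum_l(w-x_l)^{-1}$, so that $G(x_k+\ii)=h_k-\ii b_k$, and define
\begin{align*}
\Pi_k=\int_0^{\infty}e^{-\tau}\Big|\sum_l\frac{e^{\ii\tau x_{kl}}}{1-\ii x_{kl}}\Big|^2{\rm d}\tau, \qquad \Pi=\sum_k\Pi_k, \qquad B=\sum_kb_k^2.
\end{align*}
The quantity $\Pi_k$ controls the variation of $G$ near $x_k+\ii$.
Indeed,
\begin{align*}
\frac{G(w)-G(x_k+\ii)}{w-x_k-\ii}=\int_0^{\infty}e^{\ii\tau(w-x_k)}\sum_l\frac{e^{\ii\tau x_{kl}}}{1-\ii x_{kl}}\,{\rm d}\tau,
\end{align*}
and the Cauchy--Schwarz inequality gives, for $\im w>1/2$,
\begin{align}
|G(w)-G(x_k+\ii)|^2\leq\frac{|w-x_k-\ii|^2}{2\im w-1}\Pi_k. \label{reg}
\end{align}

\begin{lemma}\label{lem:full}
We have $\E\|\zeta-h\|^2+\E\Pi\leq C\Lambda$ and $\E B\leq C(\Gamma^*+\Lambda)$.
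\end{lemma}
\begin{proof}
Let $T=\sum_k\sum_{l\neq k}(h_k-h_l)/x_{kl}$ and $\bar{b}=\sum_k\tilde{b}_k$.
We evaluate $T$ in two ways.
By \eqref{kernel}, $\sum_{l,m}\mathcal{K}(x_{kl},x_{km})=b_k^2+\Pi_k$.
The terms with $l=k$ or $m=k$ sum to at most $4b_k$.
Thus, \eqref{id} with $y=x$ gives
\begin{align*}
2T=2\|h\|^2+B+\Pi+O(\bar{b}).
\end{align*}
On the other hand, $(h_k-h_l)/x_{kl}=-\re\sum_m(x_{km}+\ii)^{-1}(x_{lm}+\ii)^{-1}$.
Adding the terms $k=l$ and summing over $k$ and $l$ first,
\begin{align*}
T=-\re\sum_m(h_m+\ii b_m)^2+O(\bar{b})=B-2\|h\|^2+O(\bar{b}).
\end{align*}
It follows that
\begin{align}
B=6\|h\|^2+\Pi+O(\bar{b}), \qquad T=4\|h\|^2+\Pi+O(\bar{b}). \label{BT}
\end{align}
The terms of $T$ with $k=p+1$ sum to $O(\bar{b})$ by \eqref{origin}, and $|\partial_kh_k|\leq2b_k$ by \eqref{dphi}.
Hence $\sum_{k\leq p}\mathcal{D}_kh=T/4+O(\bar{b})=\|h\|^2+\Pi/4+O(\bar{b})$.
By \eqref{gain} and Lemma~\ref{lem:oracle},
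\begin{align*}
\E\|\zeta-h\|^2=(\Gamma^*-\E\langle\zeta,h\rangle)+(\E\|h\|^2-\E\langle\zeta,h\rangle)\leq C\Lambda-\E\Pi/4.
\end{align*}
The bound on $\E B$ now follows from \eqref{BT} and $\|h\|^2\leq2\|\zeta\|^2+2\|\zeta-h\|^2$.
\end{proof}

The next lemma is deterministic.
It shows that the contraction \eqref{F} costs little.

\begin{lemma}\label{lem:compare}
We have $\|\tilde{h}-h\|^2\leq C(p+\Pi)$ and $\sum_k\tilde{b}_k^2+\max_k\tilde{b}_k^3\leq CB$.
\end{lemma}
\begin{proof}
Let $\mathcal{S}$ be the union of the windows longer than $1/2$, and let $\delta_k$ be the distance from $x_k$ to $\mathcal{S}$.
We first show that
\begin{align}
b_k\leq C\big(1+(1+\delta_k)\sqrt{\Pi_k}\big). \label{gap}
\end{align}
There is an interval $(c-1/4,c+1/4)$ with $|c-x_k|\leq\delta_k+1/4$ that contains fewer than $r$ of the points $x_l$.
The entire function $g(x)=(1-16x^2)e^{-16x^2}$ has positive integral over $\mathbb{R}$.
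It is at most $1$ on $\mathbb{R}$, and nonpositive for $|x|\geq1/4$.
By the residue theorem and \eqref{reg},
\begin{align*}
r\geq\sum_lg(x_l-c)=-\frac1\pi\im\int_{\mathbb{R}+\ii}g(w-c)G(w)\,{\rm d}w
\geq\frac{b_k}{\pi}\int_{\mathbb{R}}g-C(1+\delta_k)\sqrt{\Pi_k},
\end{align*}
which gives \eqref{gap}.

Divide the indices into the cells $\mathcal{C}_j=\{k:j/2\leq y_k<(j+1)/2\}$, of sizes $n_j$, and discard the empty ones.
We claim that
\begin{align}
n_j^3\leq C\sum_{k\in\mathcal{C}_j}b_k^2. \label{cell}
\end{align}
For $n_j<4r$, this follows from $b_k\geq1$.
Otherwise, consider the windows with both end indices in $\mathcal{C}_j$.
They satisfy $r^{-1}\sum\min(|I|,1/2)<1/2$.
Group them by the residue of their first index modulo $r$.
Some group then has total length less than $1/2$.
Its union is an interval containing at least $n_j-2r\geq n_j/2$ points of the cell, each with $b_k\geq2n_j/5$.
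This proves \eqref{cell}.
Since $\tilde{b}_k\leq C\sum_jn_j(1+|i-j|)^{-2}$ for $k\in\mathcal{C}_i$, both $\sum_k\tilde{b}_k^2$ and $\max_k\tilde{b}_k^3$ are at most $C\sum_jn_j^3\leq CB$.

Finally, let $\epsilon_{kl}=|\kappa(y_{kl})-\kappa(x_{kl})|/|x_{kl}|$ and $\epsilon_{kk}=0$.
From $|y_{kl}|\leq|x_{kl}|$, we get $\epsilon_{kl}\leq\kappa(y_{kl})^{3/2}$.
Note that $F'=1$ outside $\mathcal{S}$.
If the interval between $x_k$ and $x_l$ misses $\mathcal{S}$, then $y_{kl}=x_{kl}$ and $\epsilon_{kl}=0$.
If it meets $\mathcal{S}$, then $|y_{kl}|\geq\max(\delta_k,\delta_l)$.
In both cases $|\delta_k-\delta_l|\leq|y_{kl}|$, so $\delta_k$ is within $1/2$ of $\Delta_i=\min_{l\in\mathcal{C}_i}\delta_l$ for $k\in\mathcal{C}_i$.
Let $E_{ij}=E_{ji}$ be the maximum of $\epsilon_{kl}$ over $\mathcal{C}_i\times\mathcal{C}_j$.
Then $E_{ij}\leq C(1+|i-j|)^{-3}$, and $E_{ij}=0$ unless $1+|i-j|\geq2\Delta_i$.
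Thus $\sum_jE_{ij}\leq C(1+\Delta_i)^{-2}$, and
\begin{align*}
\|\tilde{h}-h\|^2\leq\sum_in_i\Big(\sum_jE_{ij}n_j\Big)^2\leq C\sum_{i,j}E_{ij}(n_i^3+n_j^3)\leq C\sum_i\frac{n_i^3}{(1+\Delta_i)^2}.
\end{align*}
By \eqref{cell} and \eqref{gap}, this is at most $C\sum_kb_k^2/(1+\delta_k)^2\leq C(p+\Pi)$.
\end{proof}

\begin{theorem}\label{th:gain}
Let $\hat{M}$ be $\hat{M}_{h/2}$ or $\hat{M}_{\tilde{h}/2}$, and put $\nu=n/(n-p)$.
For all $n>p$ and $M$,
\begin{align*}
\Gamma(M,\hat{M})\geq\frac34\Gamma^*(M)-C\min\left\{p^{5/3},\ \sqrt{\nu p\,\Gamma^*(M)}+\nu p\right\}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\phi$ be $h$ or $\tilde{h}$.
By Lemmas~\ref{lem:full} and \ref{lem:compare}, $\E\|\zeta-\phi\|^2\leq C\Lambda$.
Hence, by \eqref{gain} and Lemma~\ref{lem:oracle},
\begin{align*}
\Gamma(M,\hat{M}_{\phi/2})=\frac12\E\langle\zeta,\phi\rangle+\frac14\left(\Gamma^*-\E\|\zeta-\phi\|^2\right)\geq\frac34\Gamma^*-C\Lambda.
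\end{align*}
It remains to bound $\Lambda$, which is finite.
Let $\rho_j=\sum_{k\leq p}(1+\lambda_k)^{-j}$ and $p_*=p+d^2\E\rho_2$.
The Cauchy--Schwarz inequality and Lemmas~\ref{lem:full} and \ref{lem:compare} give $\Lambda\leq C\sqrt{p_*(\Gamma^*+\Lambda)}$.
Therefore,
\begin{align}
\Lambda\leq C\big(\sqrt{p_*\Gamma^*}+p_*\big). \label{Lambda}
\end{align}
Lemma~\ref{lem:moment} in the Appendix gives $p_*\leq C\nu p$ and $d^2\E\rho_1^2\leq Cp^2$.
The former yields the second term of the minimum.
By the latter and H\"older's inequality, the last term of $\Lambda$ is at most $\E[d\rho_1\max_k\tilde{b}_k]\leq Cp(\E B)^{1/3}$.
Since $\Gamma^*\leq2p^2$, we obtain $\Lambda\leq C\sqrt{p(p^2+\Lambda)}+Cp(p^2+\Lambda)^{1/3}$, and thus $\Lambda\leq Cp^{5/3}$.
\end{proof}

When $p/n$ is bounded away from one, the remainder is $O(p^{3/2})$, and it is negligible whenever $\Gamma^*(M)/p\to\infty$.
For comparison, take all singular values of $M$ equal to $t$ and let $t\to\infty$.
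Then $\Gamma^*\to p(p+1)/2$, while the risk reduction of any rule $\sigma_k-c_k/\sigma_k$ with fixed constants and $n\geq p+2$ tends to zero.
So the fraction guaranteed by the rules studied in Section~4 of \cite{M23} is zero.

\section{Sharpness}\label{sec:sharp}
Now, we prove that $3/4$ cannot be improved, even by an estimator that is told the singular values of $M$.
The orbit of $M$ is the set of matrices $PMQ$ with $P\in O(n)$ and $Q\in O(p)$.
The function $\Gamma^*$ is constant on orbits.
We use a weight matrix as a Lagrange multiplier for the L\"owner constraint.

\begin{lemma}\label{lem:dual}
Fix $M$, $\tau\geq0$ and a symmetric matrix $W\succeq I_p$.
Put $a_k=u_k^{\top}ZWv_k$ and $w_k=v_k^{\top}Wv_k$.
If $R(\cdot,\hat{M})\preceq(n+\tau)I_p$ on the orbit of $M$, then some $M'$ in this orbit satisfies
\begin{align*}
np-\tr R(M',\hat{M})\leq\E\sum_{k\leq p}\frac{a_k^2}{w_k}+\tau\tr W.
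\end{align*}
\end{lemma}
\begin{proof}
Let $\bar{M}(X)$ be the average of $P^{\top}\hat{M}(PXQ)Q^{\top}$ over the Haar measures, and let $\bar{R}=R(M,\bar{M})$.
By Jensen's inequality, $\bar{R}$ is bounded by the average of $QR(PMQ,\hat{M})Q^{\top}$.
So $\bar{R}\preceq(n+\tau)I_p$, and $\tr\bar{R}\leq\tr R(M',\hat{M})$ for some $M'$ in the orbit.
Invariance under the sign changes that fix a diagonal matrix shows that $\bar{M}=X-U\diag(c_k)V^{\top}$ for some functions $c_k$ of $\sigma$.
Hence,
\begin{align*}
\tr[W(nI_p-\bar{R})]=\E\sum_{k\leq p}(2c_ka_k-c_k^2w_k)\leq\E\sum_{k\leq p}a_k^2/w_k.
\end{align*}
Also, $\tr[(W-I_p)(nI_p-\bar{R})]\geq-\tau\tr W$.
Subtracting gives the claim.
\end{proof}

We evaluate this bound for widely spread singular values far from the origin.
For a smooth compactly supported function $\mu$, let $G_{\mu}(u)=\int\mu(x)(u-x)^{-1}{\rm d}x$.
It extends to a bounded Lipschitz function on the closed upper half-plane, with boundary values $H_{\mu}-\ii\pi\mu$.
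For $\mu\geq0$ and $w>0$, define
\begin{align*}
\mathcal{I}(\mu,w)=\frac14\int(wH_{\mu}+H_{w\mu})^2\,\frac{\mu}{w}\,{\rm d}x.
\end{align*}
Let $\mu$ be a smooth probability density whose support is a compact interval, and let $w$ be a polynomial with $w\geq1$ on this interval.
Let $\alpha_k$ be the upper $k/(p+1)$ quantile of $\mu$, and set
\begin{align*}
A=\diag(\alpha_1,\dots,\alpha_p), \qquad L=K\sqrt{p}, \qquad M_t=\begin{pmatrix}tI_p+LA\\O\end{pmatrix}, \qquad W=w(A).
\end{align*}

\begin{lemma}\label{lem:limit}
At $M=M_t$, the limit $\mathcal{E}(p,K,w)=\lim_{t\to\infty}\E\sum_{k\leq p}a_k^2/w_k$ exists and does not depend on $n$.
Moreover, $\Gamma^*(M_t)\to\mathcal{E}(p,K,1)$, and
\begin{align*}
\lim_{K\to\infty}\limsup_{p\to\infty}\left|\frac{K^2}{p^2}\mathcal{E}(p,K,w)-\mathcal{I}(\mu,w)\right|=0.
\end{align*}
\end{lemma}
\begin{proof}
In this proof, sums run over $1,\dots,p$ and constants may depend on $\mu$ and $w$.
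Let $Z_1$ be the top $p\times p$ block of $Z$ and $S=(Z_1+Z_1^{\top})/2$.
As $t\to\infty$, we have $(X^{\top}X-t^2I_p)/(2t)\to LA+S$, whose eigenvalues are almost surely simple.
From now on, $\xi_k$ and $v_k$ denote the decreasing eigenvalues and the eigenvectors of $A+S/L$.
Then $\sigma_k-t\to L\xi_k$, and $z_k$, $a_k$, $w_k$ converge to
\begin{align*}
z_k=v_k^{\top}Sv_k, \qquad a_k=v_k^{\top}Z_1Wv_k, \qquad w_k=v_k^{\top}Wv_k,
\end{align*}
for which we keep the same letters.
Dominated convergence and Lemma~\ref{lem:moment} give the first two claims.

Write $c_k\approx c'_k$ if $\lim_K\limsup_pp^{-1}\E\sum_k(c_k-c_k')^2=0$.
The event that the operator norm of $S$ exceeds $2\sqrt{p}$ has exponentially small probability, and all quantities below are polynomially bounded in $p$, $K$ and $Z_1$.
So this event can be ignored.
Outside it, $|\xi_k-\alpha_k|\leq2/K$ by Weyl's inequality.

First, we show that
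\begin{align}
(L/p)z_k\approx H_{\mu}(\alpha_k). \label{zk}
\end{align}
For finite $t$ and $\eta\geq1$, \eqref{reg} and Lemma~\ref{lem:full} give $\E\sum_k(\zeta_k-\re G(\sigma_k+\ii\eta))^2\leq C\eta\Lambda$.
As $t\to\infty$, we have $p_*\to p$, so $\limsup\Lambda\leq Cp^{3/2}$ by \eqref{Lambda}.
Take $\eta=L/K^4$ and put $G_p(u)=p^{-1}\sum_l(u-\xi_l)^{-1}$.
For large $p$, the limit $t\to\infty$ yields
\begin{align*}
\frac1p\E\sum_k\left(\frac{L}{p}z_k-\re G_p(\xi_k+\ii K^{-4})\right)^2\leq\frac{C}{K}.
\end{align*}
The off-diagonal entries of the Gaussian Wigner matrix $S/L$ have variance $1/(2K^2p)$.
By Pastur's theorem \cite{Pastur}, the empirical distribution of the $\xi_l$ converges weakly in probability to the law whose Stieltjes transform satisfies $G_{\infty}(u)=G_{\mu}(u-G_{\infty}(u)/(2K^2))$.
Thus $G_p\to G_{\infty}$ in probability, uniformly and boundedly on the line $\im u=K^{-4}$.
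Since $G_{\mu}$ is bounded and Lipschitz, $G_{\infty}(\xi_k+\ii K^{-4})=G_{\mu}(\alpha_k)+O(1/K)$.
This proves \eqref{zk}.

Next, we show that for each fixed integer $j\geq0$,
\begin{align}
v_k^{\top}\Psi v_k\approx0, \qquad\text{where}\quad \Psi=\frac1pSA^jS-\frac{\tr A^j}{2p}I_p. \label{quad}
\end{align}
Independence of the entries of $S$ gives $\E\Psi_{lm}^2\leq C/p$ for all $l$ and $m$.
Define $Y_{lm}=\Psi_{lm}/(\alpha_l-\alpha_m)$ if $|\alpha_l-\alpha_m|>K^{-1/2}$, and $Y_{lm}=0$ otherwise.
The commutator $[A+S/L,Y]$ has zero diagonal in the basis $(v_k)$.
Therefore,
\begin{align*}
\sum_k(v_k^{\top}\Psi v_k)^2\leq2\|\Psi-[A,Y]\|_{\rm F}^2+2\|[S/L,Y]\|_{\rm F}^2.
\end{align*}
The matrix $\Psi-[A,Y]$ keeps only the entries of $\Psi$ with $|\alpha_l-\alpha_m|\leq K^{-1/2}$, and there are at most $Cp^2K^{-1/2}+p$ of them.
The last term is at most $CK^{-2}\|Y\|_{\rm F}^2\leq CK^{-1}\|\Psi\|_{\rm F}^2$.
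So the expectation is $O(pK^{-1/2}+1)$, which proves \eqref{quad}.

Finally, let $w[x,\xi]=(w(x)-w(\xi))/(x-\xi)$, a polynomial in two variables.
From $(A-\xi_kI_p)v_k=-Sv_k/L$, we get
\begin{align*}
Wv_k=w(\xi_k)v_k-L^{-1}w[A,\xi_k]Sv_k.
\end{align*}
Hence $w_k=w(\alpha_k)+O(1/K)$.
The antisymmetric part of $Z_1$ is independent of $S$, so its contribution to $a_k$ has bounded second moment.
Since $L/p\to0$, \eqref{zk} and \eqref{quad} give
\begin{align*}
\frac{L}{p}a_k&\approx w(\xi_k)\frac{L}{p}z_k-\frac1pv_k^{\top}Sw[A,\xi_k]Sv_k\\
&\approx w(\alpha_k)H_{\mu}(\alpha_k)-\frac12\int w[x,\alpha_k]\mu(x)\,{\rm d}x=\frac12(wH_{\mu}+H_{w\mu})(\alpha_k).
\end{align*}
Squaring, dividing by $w_k\geq1$ and averaging over $k$ proves the last claim, because $L^2/p^3=K^2/p^2$.
\end{proof}

\begin{theorem}\label{th:sharp}
For every $\varepsilon>0$, there exist $c>0$ and $p_0$ with the following property.
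For all $n>p\geq p_0$, there is an orbit on which $\Gamma^*\geq cp^2$, and such that every estimator with $R(\cdot,\hat{M})\preceq(n+cp)I_p$ on this orbit satisfies, at some point $M$ of it,
\begin{align*}
\Gamma(M,\hat{M})\leq np-\tr R(M,\hat{M})\leq\left(\frac34+\varepsilon\right)\Gamma^*(M).
\end{align*}
\end{theorem}
\begin{proof}
Contour integration gives $\int_{\mathbb{R}}G_{\mu}^2=\int_{\mathbb{R}}G_{\mu}^3=0$.
This yields the classical identities
\begin{align*}
\int H_{\mu}^2=\pi^2\int\mu^2, \qquad \mathcal{I}(\mu,1)=\int H_{\mu}^2\mu=\frac{\pi^2}{3}\int\mu^3,
\end{align*}
the second of which is familiar from free Fisher information \cite{Voi}.

We choose a nearly uniform spectrum on a thin and wide background.
Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $1_{[-1,1]}\leq\chi\leq1_{[-2,2]}$ and $\int\chi^2<(1+\varepsilon)\int\chi^3$.
For $T>2$ and $0<\delta<1$, put
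\begin{align*}
\chi_T(x)=\chi(x/T), \qquad \mu=(1-\delta)\chi+\delta\chi_T, \qquad w=\frac{1}{(1-\delta)\chi+\delta}\geq1.
\end{align*}
Then $w\mu=\chi_T$, and so $\mathcal{I}(\mu,w)=\frac14\int(H_{\mu}+H_{\chi_T}/w)^2\chi_T$.
As $\delta\to0$, this tends to $\frac14\int(H_{\chi}+\chi H_{\chi_T})^2\chi_T$.
As $T\to\infty$, we have $H_{\chi_T}(x)=H_{\chi}(x/T)\to H_{\chi}(0)=0$ uniformly on $[-2,2]$.
Thus, in the iterated limit,
\begin{align*}
\frac{\mathcal{I}(\mu,w)}{\mathcal{I}(\mu,1)}\to\frac{(\pi^2/4)\int\chi^2}{(\pi^2/3)\int\chi^3}<\frac34+\varepsilon.
\end{align*}
Fix $T$ and $\delta$ for which the ratio is below $3/4+\varepsilon$.
The ratio does not change when $\mu$ is normalized to a probability density.
Since the Hilbert transform is bounded on $L^2$, the strict inequality also survives when $w$ is replaced by a close uniform polynomial approximation from above on the support of $\mu$.

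By Lemma~\ref{lem:limit}, we can now choose $K$, and then $p_0$ and $c>0$, so that for all $n>p\geq p_0$ and all sufficiently large $t$,
\begin{align*}
\Gamma^*(M_t)\geq cp^2, \qquad \E\sum_{k\leq p}\frac{a_k^2}{w_k}+cp\tr W\leq\left(\frac34+\varepsilon\right)\Gamma^*(M_t).
\end{align*}
Lemma~\ref{lem:dual} with $\tau=cp$ gives the second inequality of the theorem.
The first follows from \eqref{EM}.
\end{proof}

Combining Theorems~\ref{th:dom}, \ref{th:gain} and \ref{th:sharp}, we obtain the three-quarters law.

\begin{corollary}\label{cor:law}
Let $n=n(p)>p$ be any sequence and let $\gamma\geq0$.
There exist minimax estimators with
\begin{align*}
\Gamma(M,\hat{M})\geq\gamma\,\Gamma^*(M)-o(p^2) \quad\text{uniformly in } M\in\mathbb{R}^{n\times p} \text{ as } p\to\infty
\end{align*}
if and only if $\gamma\leq3/4$.
The same holds when both risk reductions are measured from the maximum likelihood estimator instead of $\hat{M}_0$.
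\end{corollary}
\begin{proof}
The first statement is immediate.
Changing the baseline adds the same nonnegative quantity $np-\tr R(M,\hat{M}_0)$ to $\Gamma$ and $\Gamma^*$.
This preserves the inequality for $\gamma\leq3/4$, and Theorem~\ref{th:sharp} already bounds $np-\tr R(M,\hat{M})$.
\end{proof}

We do not know the optimal order of the remainder in Theorem~\ref{th:gain}, and we have not treated the case $n\leq p$.

\section{Example}\label{sec:example}
Let $p\geq2$ and $n\geq p+2$.
Stein's estimator, in the terminology of \cite{M23}, replaces $\sigma_k$ by $\sigma_k-(n+p-2k-1)/\sigma_k$.
It is $\hat{M}_f$ with $f_k=2(p-k)/\sigma_k$.
Matsuda \cite{M23} proved its minimaxity for $n\geq3p-1$.
His simulations suggested that $n\geq p+2$ suffices, and that it dominates $\hat{M}_0$ in the L\"owner order.
Both suggestions turn out to be true only for $p=2$.
As in Section~\ref{sec:dom}, halving the correction restores dominance.

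\begin{proposition}\label{prop:stein}
Under the matrix quadratic loss, the following hold.
\begin{enumerate}[(i)]
\item Stein's estimator is minimax if and only if $(n-p-1)^2\geq2(p-1)(p-2)$.
\item Stein's estimator dominates the Efron--Morris estimator if and only if $p=2$.
\item The rule $\sigma_k-(n-k-1)/\sigma_k$ dominates the Efron--Morris estimator for every $p\geq2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $f_k=aj/\sigma_k$ with $j=p-k$ and $a>0$.
Although $f$ is unbounded, the proof of Lemma~\ref{lem:sure} applies, since $n\geq p+2$ makes all terms integrable.
In agreement with Theorem~4.2 of \cite{M23}, we get
\begin{align*}
D_{kk}=\frac{a^2j^2}{\lambda_k}-2a\sum_{l\leq p,\,l\neq k}\frac{l-k}{\lambda_k-\lambda_l}<\frac{a^2j^2-aj(j+1)}{\lambda_k},
\end{align*}
where we dropped the terms $l<k$ and used $\lambda_k-\lambda_l<\lambda_k$ in the others.
For $a=1$, the bound is $-j/\lambda_k$, which proves (iii).
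For $a=2$, it is $2j(j-1)/\lambda_k$.
Together with \eqref{EM}, this proves sufficiency in (i) and (ii).

For necessity, let $M$ be diagonal with entries $tm_1>\dots>tm_p>0$.
As functions of $X$, both $VDV^{\top}$ and $(X^{\top}X)^{-1}$ are homogeneous of degree $-2$, locally integrable, and continuous at $M/t$.
So $t^2$ times their expectations converge to their values at $M/t$ as $t\to\infty$.
If $m_1=1$ and $m_2\to0$, then the $(1,1)$ entries of these limits tend to $2(p-1)(p-2)$ and $1$, respectively.
This gives necessity in (ii) and, by \eqref{EM}, in (i).
\end{proof}

The third question concerns the positive parts, in which negative shrunken singular values are set to zero.
The following statement is attributed to Stein \cite{Stein74} in \cite{M23}, where its proof is noted to be missing.

\begin{proposition}
Under the Frobenius loss, the positive part of Stein's estimator dominates the positive part of the Efron--Morris estimator.
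\end{proposition}
\begin{proof}
The two estimators differ by $U\diag(f_k)V^{\top}$, where $\psi_k=\sigma_kf_k=\min\{2(p-k),(\lambda_k-d)_+\}$.
If $f_k\neq0$, then taking the positive part does not change the $k$-th coefficient of $\hat{M}_0$.
So the difference of the risks is $\tr R(M,\hat{M}_f)-\tr R(M,\hat{M}_0)=\E\tr D$.
Since $\psi_k$ is nondecreasing in $\lambda_k$ and nonincreasing in $k$, \eqref{Dk} gives
\begin{align*}
\tr D\leq\sum_{k\leq p}\frac{1}{\lambda_k}\Big(\psi_k^2-4\sum_{k<l\leq p}(\psi_k-\psi_l)\Big),
\end{align*}
with strict inequality when $\psi_1>0$.
From $\psi_l\leq\min\{\psi_k,2(p-l)\}$ for $l>k$,
\begin{align*}
4\sum_{k<l\leq p}(\psi_k-\psi_l)\geq4\sum_{i=0}^{p-k-1}(\psi_k-2i)_+\geq4\int_0^{p-k}(\psi_k-2x)_+\,{\rm d}x=\psi_k^2.
\end{align*}
Hence $\E\tr D<0$.
\end{proof}

\appendix
\section{Inverse moments}
\begin{lemma}\label{lem:moment}
For all $n>p$ and $M$, we have $\E\rho_1^2\leq Cp^2/(n-p)^2$ and $d^2\E\rho_2\leq C\nu p$.
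For fixed $n$ and $p$, we have $\E\sum_{k\leq p}d^2/\lambda_k\to0$ as the smallest singular value of $M$ tends to infinity.
\end{lemma}
\begin{proof}
Let $\ell_j$ be the squared distance from the $j$-th column of $X$ to the span of the others.
Given the other columns, $\ell_j$ is noncentral chi-square with $n-p+1$ degrees of freedom.
So it is stochastically larger than $\chi^2_{n-p+1}$.
By the Schur complement formula, $((X^{\top}X)^{-1})_{jj}=1/\ell_j$ and $((I_p+X^{\top}X)^{-1})_{jj}\leq1/(1+\ell_j)$.
The first claim follows from $\E(1+\chi_m^2)^{-2}\leq C/m^2$.
The last claim is trivial for $d=0$, and follows from the uniform integrability of $1/\ell_j$ for $d\geq1$.

For the second claim, take $f_k=\sigma_k/(1+\lambda_k)^2$, so that $\psi_k=(1+\lambda_k)^{-1}-(1+\lambda_k)^{-2}$.
By \eqref{Dk}, $\sum_{k\leq p}\mathcal{D}_kf\geq-2\rho_1^2$.
By \eqref{mono}, $\E\langle\zeta,f\rangle\leq\E\rho_1-d\,\E\rho_2$.
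Thus \eqref{gain} gives $d\,\E\rho_2\leq\E\rho_1+2\E\rho_1^2$, and therefore $d^2\E\rho_2\leq C(p+p^2/(n-p))=C\nu p$.
\end{proof}

\end{document}
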